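# Minimax Optimal Bayesian Invariance Modeling of Gaussian Multi-Environment Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Invariant Prediction (BIP; Wu et al., 2025) infers which features predict an outcome in the same way in every environment. Its posterior is known to contract exponentially in the large-sample limit, with the number of features and the heterogeneity of the environments held fixed. We determine how much data this task needs when the environments are Gaussian. Suppose there are $E$ environments and $p$ features, the invariant set has size at most $s\le p/2$, and every other candidate violates invariance by at least $\mu\le1$ in average Kullback–Leibler divergence. We prove that the number of samples per environment that is necessary and sufficient for error $\delta$ is, up to absolute constants,
$$s+\frac1\mu\sqrt{\frac{sL}{E}}+\frac{L}{\log(1+E\mu)},\qquad L=s\log\frac{\mathrm ep}{s}+\log\frac1\delta .$$
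A calibrated version of the BIP posterior attains this rate. It does not need to know $\mu$ or $\delta$, and it needs no eigenvalue conditions. The original posterior with a uniform prior needs order $s/\mu$ samples per environment, however many environments there are.

*Keywords:* Bayesian Modeling; Invariant Prediction; Minimax Rates; Posterior Contraction.

## 1 Introduction

When data are collected under several conditions, or *environments*, some predictive relationships persist and others change. Invariant prediction (Peters et al., 2016) looks for a set of features given which the outcome has the same conditional distribution in all of them. A study with this aim must choose how many environments to include and how many observations to take in each. A clinical consortium, for example, may enroll many patients at a few hospitals or a few patients at many.

Wu et al. (2025) introduced BIP, a posterior distribution over candidate feature sets. Their main result, Theorem 2 of their paper, concerns $E$ environments with $n$ observations each. With probability tending to one, the posterior mass away from the invariant set is
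$$O\big(R\,\mathrm e^{-\kappa nE\mu_{\min}}\big).\tag{1}$$
Here $\kappa\in(0,1)$, $R$ depends on the prior, and $\mu_{\min}$ is the smallest violation of invariance among the wrong candidates. The theorem holds the number of features and $\mu_{\min}$ fixed, and it assumes that the fitted likelihoods converge. So it does not say at what sample size (1) takes effect, or whether another method could succeed sooner.

We answer both questions for Gaussian environments, the setting of the simulations of Wu et al. (2025). Although (1) depends on $n$ and $E$ only through their product, the two are not interchangeable. If candidates have at most $s$ features and the violations are at least $\mu$, the optimal error exponent is of order
$$\Lambda=\min\Big\{\frac{n^2E\mu^2}{s},\ n\log(1+E\mu)\Big\}.\tag{2}$$
The first term comes from violations spread thinly over all environments. The second comes from violations confined to one.

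To attain (2) we change BIP in two ways. BIP fits a separate regression in each environment, so its overfitting grows with $E$, and we subtract the exact mean of this effect. We also penalize a candidate when a single environment holds too much of its pooled residual. We call the result *calibrated BIP*.

Our contributions are the following.

1. We prove (1) at finite sample sizes, for BIP and for calibrated BIP, allowing high dimensions and weak heterogeneity. We make no assumption on the fitted likelihoods (Theorem 1).
2. We show that calibrated BIP has expected error $\mathrm e^{-c\Lambda}$, up to a prior factor (Theorem 2).
3. We prove a matching lower bound for all procedures (Theorem 3). This gives the minimax sample size jointly in $E,p,s,\mu$ and $\delta$ (Corollary 1).
4. We show that BIP with a uniform prior can need more data than the optimum by a factor of order $\sqrt{E/\log(\mathrm ep/s)}$ (Proposition 3).

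Section 2 defines the model and the calibrated posterior. Section 3 states the theory, and Section 4 discusses its limits. The longer proofs are in the supplementary material.

### 1.1 Related works

The closest work is Wu et al. (2025). Besides (1), they treat fixed $n$ and growing $E$, assuming that estimation bias does not overturn the population ranking of the true set. Calibration removes that assumption. Madaleno et al. (2025) and Zhang, Shen and Zhang (2026) give other Bayesian formulations. The latter prove selection consistency under eigenvalue bounds when each environment holds a constant fraction of the data, so that $E$ is bounded.

Fan et al. (2024) and Zhang, Mazumder and Taeb (2026) prove finite-sample upper bounds for penalized least squares. The latter's estimation bound assumes $n\gtrsim s\log p+\log E$. These methods allow non-Gaussian data and use other identification conditions, so our results do not contain theirs. Pfister et al. (2019) and Mey and Castro (2024) study the power of invariance tests. Goddard et al. (2022, 2023) give lower bounds on the error probability for fixed designs, without matching upper bounds. Zhou et al. (2026) obtain local minimax rates for estimating an invariant subspace. To our knowledge, the minimax sample size for selecting the invariant set at a given heterogeneity level was not known.

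Several of our tools are borrowed. The bias of BIP is an incidental parameter effect (Neyman and Scott, 1948). Correcting a likelihood ratio by its null mean goes back to Bartlett (1937), and Jiang and Yang (2013) and Dette and Dörnemann (2020) analyze such ratios through their gamma-function moments. Our penalty follows the power enhancement idea of Fan et al. (2015). Integrating over parameters in place of a covering argument is a PAC-Bayesian device (Zhang, 2006; Oliveira, 2016). The lower bounds use random-sign priors (Ingster and Suslina, 2003), the Fano argument for sparse regression (Wainwright, 2009), and Gilbert–Varshamov counting. Gu et al. (2025) encoded combinatorial constraints in environments to prove NP-hardness. We encode an error-correcting code in one environment to prove a statistical bound.

## 2 Calibrated Bayesian Invariant Prediction

### 2.1 Gaussian environments and the invariance assumption

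The data $\mathcal D$ consist of independent pairs $(x_{ei},y_{ei})\sim p_e$ in $\mathbb R^p\times\mathbb R$, for $e=1,\dots,E$ and $i=1,\dots,n$. Throughout, $E\ge2$ and $N=nE$. We identify a feature selector $z$ with a subset of $\{1,\dots,p\}$ and write $x^z$ for the selected features. For a size cap $1\le s\le p$, put
$$\mathcal Z=\{z:|z|\le s\},\qquad \ell=s\log(\mathrm ep/s).$$
Then $|\mathcal Z|\le\mathrm e^\ell$ and $\ell\ge s$. Let $p(z)$ be a prior on $\mathcal Z$. A selector is *invariant* if $p_e(y\mid x^z)$ does not depend on $e$.

**Assumption 1 (Gaussian environments).** Each $p_e$ is Gaussian with a positive definite covariance matrix.

**Assumption 2 (Invariance and prior positivity).** Some invariant $z^*\in\mathcal Z$ has $p(z^*)>0$.

The means and covariances are otherwise arbitrary. For a selector $z$, let $k=|z|+1$ and $\tilde x=(1,x^z)\in\mathbb R^k$. Then $p_e(y\mid x^z)=\mathcal N(\beta_e^\top\tilde x,\sigma_e^2)$, with parameters that depend on $z$.

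**Definition 1 (Heterogeneity).** The violation of invariance at $z$ is
$$\bar\mu(z)=\min_{\beta,\sigma}\frac1E\sum_{e=1}^E\mathbb E_{p_e}\,\mathrm{KL}\big[p_e(y\mid x^z)\,\big\|\,\mathcal N(\beta^\top\tilde x,\sigma^2)\big].$$

This is the discrepancy that Wu et al. (2025) denote by $\bar\mu$, for the linear Gaussian model class and the observed environments. Their bound (1) uses the divergence to the unrestricted pooled conditional. That divergence is at most $\bar\mu(z)$, and the two agree under their estimation consistency assumption. Our upper bounds therefore also hold for their measure.

**Proposition 1 (Heterogeneity expression).** *Under Assumption 1, $\bar\mu(z)=0$ if and only if $z$ is invariant. Moreover,*
$$\bar\mu(z)=\frac12\log\Big(\min_\beta\frac1E\sum_e\mathbb E_{p_e}(y-\beta^\top\tilde x)^2\Big)-\frac1{2E}\sum_e\log\sigma_e^2.\tag{3}$$

*Proof.* The $e$-th divergence is $\frac12\{\log(\sigma^2/\sigma_e^2)+\mathbb E_{p_e}(y-\beta^\top\tilde x)^2/\sigma^2-1\}$. Minimizing the average over $\sigma$ gives (3). The minimum in Definition 1 is attained, so it vanishes exactly when one Gaussian conditional equals all the local ones. ∎

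### 2.2 A calibrated model of invariant prediction

Assume $n\ge4(s+1)$. Let $\mathrm{RSS}_e$ be the residual sum of squares from regressing $y$ on $\tilde x$ in environment $e$. Let $r=(r_1,\dots,r_E)$, with $r_e\in\mathbb R^n$, be the residual of the pooled regression, and let $\mathrm{RSS}=\|r\|^2$. With linear Gaussian fits, the BIP posterior is
$$\hat p(z\mid\mathcal D)\propto p(z)\,\mathrm e^{-\hat S(z)},\qquad \hat S(z)=\frac N2\log\frac{\mathrm{RSS}}N-\frac n2\sum_e\log\frac{\mathrm{RSS}_e}n .$$

We first separate the signal in $\hat S(z)$ from the overfitting. Let $\varepsilon_{ei}=(y_{ei}-\beta_e^\top\tilde x_{ei})/\sigma_e$. Let $U_e$, $U$ and $S_0(z)$ be the values of $\mathrm{RSS}_e$, $\mathrm{RSS}$ and $\hat S(z)$ when the outcome is replaced by $\varepsilon$.

**Proposition 2 (Likelihood ratio decomposition).** *Let $\bar\sigma^2=(\prod_e\sigma_e^2)^{1/E}$. Under Assumption 1,*
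$$\hat S(z)=S_0(z)+G(z),\qquad G(z)=\frac N2\log\frac{\mathrm{RSS}}{\bar\sigma^2U}.\tag{4}$$
*The term $S_0(z)$ is nonnegative and its law depends only on $(n,E,k)$. If $z$ is invariant, then $G(z)=0$.*

*Proof.* Equation (4) follows from $\mathrm{RSS}_e=\sigma_e^2U_e$. Under invariance we also have $\mathrm{RSS}=\bar\sigma^2U$. The term $S_0$ is a log-likelihood ratio between nested fits, so it is nonnegative.

The vector $\varepsilon$ is standard normal and independent of the selected features, and each local design has rank $k$ almost surely. Hence the $U_e$ are independent $\chi^2_{n-k}$ variables, and $U-\sum_eU_e$ is an independent $\chi^2_{(E-1)k}$ variable. This determines the law of $S_0=-\frac n2\sum_e\log(EU_e/U)$. ∎

Writing $\psi$ for the digamma function, the mean of $S_0(z)$ is therefore
$$b_k=\frac N2\Big\{\psi\Big(\frac{N-k}2\Big)-\psi\Big(\frac{n-k}2\Big)-\log E\Big\}.\tag{5}$$

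**Definition 2 (Calibrated BIP).** Let
$$Q(z)=\max_e\frac{N\|r_e\|^2}{\mathrm{RSS}},\qquad \mathrm{pen}(z)=\sqrt{Es\,\big(Q(z)-4n-8\log E\big)_+}.$$
The calibrated posterior is
$$\tilde p(z\mid\mathcal D)\propto p(z)\,\mathrm e^{-T(z)},\qquad T(z)=\hat S(z)-b_{|z|+1}+\mathrm{pen}(z).$$

Like $\hat p$, this is a generalized posterior built from fitted likelihoods. Subtracting $b_{|z|+1}$ amounts to reweighting the prior by model size. The penalty uses residuals from a regression that BIP already fits, so exact inference has the same order of cost.

## 3 Theory

We treat the environments as fixed. If they are sampled, the results hold conditionally on them. The letters $c,C$ denote positive absolute constants, which may change between statements. Put
$$R=\frac{1-p(z^*)}{p(z^*)},\qquad \mathcal Z_\mu=\{z\in\mathcal Z:\bar\mu(z)\ge\mu\}.$$
This $R$ is at most the prior factor in (1). If $\mu$ is the smallest violation among the other selectors in the support of the prior, then the posterior mass of $\mathcal Z_\mu$ is the total variation distance from the posterior to $\delta_{z^*}$.

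- Section 3.1 gives the contraction rates and the matching lower bound.
- Section 3.2 shows what BIP loses without calibration, and treats well-conditioned environments, non-uniqueness and variational inference.

### 3.1 Main results

The first theorem says when the rate (1) takes effect.

**Theorem 1 (Finite-sample contraction rate).** *For each $\kappa\in(0,1)$ there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Suppose Assumptions 1 and 2 hold. Let $\mu>0$, $\delta\in(0,1/4]$ and $L=\ell+\log(1/\delta)$, and suppose $n\ge C_\kappa L$.*

*(a) If $nE\mu\ge C_\kappa(Es+L)$, then $\hat p(\mathcal Z_\mu\mid\mathcal D)\le R\,\mathrm e^{-\kappa nE\mu}$ with probability at least $1-\delta$.*

*(b) If $nE\mu\ge C_\kappa(\sqrt{EsL}+L)$, then $\tilde p(\mathcal Z_\mu\mid\mathcal D)\le R\,\mathrm e^{-\kappa nE\mu}$ with probability at least $1-\delta$. This also holds if the penalty is omitted.*

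See Section A.2 for the proof. In (a), the signal must exceed the size of the overfitting, which is of order $Es$. In (b), it only has to exceed the fluctuations of the overfitting.

Theorem 1 asks for about $s\log(\mathrm ep/s)$ observations in every environment. The next theorem lowers this requirement to order $s$. Its proof is where the penalty is used.

**Theorem 2 (Optimal contraction).** *Suppose Assumptions 1 and 2 hold. Let $\mu\in(0,1]$ and define $\Lambda$ by (2). If $n\ge Cs$ and $\Lambda\ge C\ell$, then*
$$\mathbb E\,\tilde p(\mathcal Z_\mu\mid\mathcal D)\le(1+R)\,\mathrm e^{-c\Lambda}.$$

See Section A.3 for the proof. We now show that both conditions and the exponent are optimal up to constants. Let $\mathcal G(\mu)$ be the class of Gaussian environments $(p_1,\dots,p_E)$ for which some $z^*\in\mathcal Z$ is invariant and every other $z\in\mathcal Z$ has $\bar\mu(z)\ge\mu$. The minimax risk is
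$$\mathfrak R_n(\mu)=\inf_q\sup_{\mathcal G(\mu)}\mathbb E\,\mathrm{TV}\big(q(\cdot\mid\mathcal D),\delta_{z^*}\big).$$
The infimum is over all data-dependent distributions on $\mathcal Z$. It includes posteriors, their approximations and point estimates, all of which may use the value of $\mu$.

**Theorem 3 (Minimax lower bound).** *Let $p\ge2s$, $E\ge2$, $n\ge1$ and $\mu\in(0,1]$. Then*
$$\mathfrak R_n(\mu)\ge\tfrac14\,\mathrm e^{-C\Lambda}.$$
*If $n\le s$ or $\Lambda\le c\ell$, then $\mathfrak R_n(\mu)\ge1/4$.*

See Section A.4 for the proof. The main difficulty is that every wrong selector must violate invariance by the full amount $\mu$, including those that differ from $z^*$ in one feature. We use one environment to rule out all selectors outside a large error-correcting code. That environment reveals almost nothing about which codeword is invariant.

**Corollary 1 (Minimax sample size).** *Let $p\ge2s$, $E\ge2$, $\mu\in(0,1]$, $\delta\in(0,1/8]$ and $L=\ell+\log(1/\delta)$. Define*
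$$n_*=s+\frac1\mu\sqrt{\frac{sL}E}+\frac L{\log(1+E\mu)}.$$
*If $n\ge Cn_*$, calibrated BIP with the uniform prior has expected total variation error at most $\delta$ throughout $\mathcal G(\mu)$. If $n<cn_*$, no procedure does.*

*Proof.* Up to constants, $n\gtrsim n_*$ is equivalent to $n\gtrsim s$ together with $\Lambda\gtrsim L$. The uniform prior has $1+R\le\mathrm e^\ell$, so Theorem 2 gives sufficiency. If $\mathfrak R_n(\mu)\le\delta$, Theorem 3 gives $n>s$, $\Lambda>c\ell$ and $C\Lambda\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

### 3.2 Extensions and relaxations of assumptions

**The need for calibration.** The term $Es$ in Theorem 1(a) cannot be removed.

**Proposition 3 (Failure without calibration).** *Let $2\le s<p$, $Es\ge C$, $\mu\in(0,1]$ and $4(s+1)\le n\le cs/\mu$. There is a member of $\mathcal G(\mu)$ for which BIP with the uniform prior satisfies $\hat p(z^*\mid\mathcal D)\le\mathrm e^{-Es/16}$ with probability at least $0.9$.*

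See Section A.5 for the proof. For fixed $\delta$ and $\log(\mathrm ep/s)\le E\le1/\mu$, the optimal sample size is of order $(s/\mu)\sqrt{\log(\mathrm ep/s)/E}$. In this range BIP loses a factor of order $\sqrt{E/\log(\mathrm ep/s)}$.

**Well-conditioned environments.** The proof of Theorem 3 uses nearly collinear features. When heterogeneity is weak, excluding such features does not make the problem easier.

**Proposition 4 (Lower bound under bounded eigenvalues).** *There is $\mu_1(p,s,E)>0$ such that, for $\mu\le\mu_1$, Theorem 3 holds with absolute constants on the subclass of $\mathcal G(\mu)$ in which every mean vector has norm at most $1$ and every covariance eigenvalue lies in $[1/2,2]$.*

See Section A.6 for the proof.

**Non-uniqueness.** Theorems 1 and 2 do not assume that $z^*$ is unique. When several selectors are invariant, they show that the posterior concentrates on selectors whose violation is below $\mu$.

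**Variational inference.** The bounds pass to mean-field approximations by a standard comparison. Let $q$ be a product of Bernoulli laws, with probabilities in $[0,1]$, that minimizes $\mathrm{KL}[q\,\|\,\tilde p]$ to within $\Delta$. Put $\epsilon=1-\tilde p(z^*\mid\mathcal D)$. The family contains $\delta_{z^*}$, and KL divergence dominates squared Hellinger distance. For $\epsilon\le1/2$ this gives
$$\big(\sqrt{1-q(z^*)}-\sqrt\epsilon\big)^2\le\mathrm{KL}[q\,\|\,\tilde p]\le-\log(1-\epsilon)+\Delta\le2\epsilon+\Delta .$$
So $1-q(z^*)\le6\epsilon+2\Delta$, which is also trivially true for $\epsilon>1/2$. The global variational optimum therefore attains the sample size in Corollary 1.

**Practical guidelines.** Fix $\delta$ and take $\mu$ small. The required $n$ first falls like $1/E$, until $E$ is about $\log(\mathrm ep/s)$. It then falls like $1/\sqrt E$ while $E\le1/\mu$. In this second range, dividing a fixed budget among more environments is costly unless it also raises $\mu$. At the other extreme, order $s$ observations per environment suffice once $E\ge p/(s\mu^2)$. No number of environments gives a uniform guarantee when $n\le s$.

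## 4 Discussion and future works

For Gaussian environments, we have determined the sample size and the error exponent of invariant feature selection up to absolute constants. A calibrated BIP posterior attains both.

Gaussianity is the main limitation. It gives the exact null law in Proposition 2, whereas the asymptotic theorem of Wu et al. (2025) covers any model class that meets their assumptions. Other noise distributions would need a data-driven replacement for $b_k$. We have also assumed equal sample sizes, and our minimax statements concern the measure $\bar\mu$ at levels $\mu\le1$.

Our constants are not optimized, and we have not studied the calibrated posterior empirically. Finally, the guarantees are statistical. Exact inference enumerates $\mathcal Z$, and we do not show that gradient methods reach the variational optimum.

---

# Supplementary Material

## A Additional Theory and Proofs

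**Notation.** Rescaling $y$ does not change $\hat S$, $Q$ or $\bar\mu$. When studying a fixed selector $z$, we may therefore assume $\prod_e\sigma_e^2=1$. Let $X_e$ be the $n\times k$ design in environment $e$ and $Y_e$ its outcome vector, and let $X,Y$ be their stacked versions. Put $M_e=\mathbb E_{p_e}\tilde x\tilde x^\top$, $M=\sum_eM_e$ and $\|v\|_M^2=v^\top Mv$. Define
$$d_e(\beta)=\|\beta-\beta_e\|_{M_e}^2,\qquad a_e(\beta)=\sigma_e^2-1-\log\sigma_e^2+d_e(\beta)\ge0 .$$
By (3), there is $\bar\beta$ such that
$$A(\beta):=\sum_ea_e(\beta)=H+\|\beta-\bar\beta\|_M^2,\qquad H:=E\big(\mathrm e^{2\bar\mu(z)}-1\big)\ge2E\bar\mu(z).\tag{6}$$
Let $\hat\beta$ be the pooled least squares estimate, and put
$$W(\beta)=\|Y-X\beta\|^2-\|\varepsilon\|^2,\qquad W=W(\hat\beta),\qquad J=\frac{\det(X^\top X)}{\det(nM)}.$$
Then $W(\beta)=W+\|X(\beta-\hat\beta)\|^2$. Since $U\le\|\varepsilon\|^2$,
$$G(z)\ge\frac N2\log\Big(1+\frac W{\|\varepsilon\|^2}\Big).\tag{7}$$

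We use four standard facts.

**(F1)** For $t>0$, each of $\mathbb P(\chi_d^2\ge d+2\sqrt{dt}+2t)$ and $\mathbb P(\chi^2_d\le d-2\sqrt{dt})$ is at most $\mathrm e^{-t}$ (Laurent and Massart, 2000, Lemma 1).

**(F2)** For $x>1/2$, we have $\log(x-\frac12)\le\psi(x)\le\log x$ and $x^{-1}\le\psi'(x)\le x^{-1}+x^{-2}$.

**(F3)** If $\xi\sim\mathcal N(m,v)$ and $u\ge0$, then
$$\mathbb E\,\mathrm e^{-u\xi^2/2}=(1+uv)^{-1/2}\exp\Big(-\frac{um^2}{2(1+uv)}\Big)\le(1+u\,\mathbb E\xi^2)^{-1/2}.$$

**(F4)** Consider $K\ge2$ equally likely hypotheses. If some decoder has error below $1/4$, then by Fano's inequality the mutual information between the hypothesis and the data is at least
$$\mathrm{KL}[\mathrm{Bern}(3/4)\,\|\,\mathrm{Bern}(1/K)]\ge\tfrac16\log K.$$
For $K=2$, the error is at least $\rho^2/4$, where $\rho=\int\sqrt{dP_1dP_2}$ is the Hellinger affinity. Also $\rho^2\ge\exp(-\mathrm{KL}[P_1\|P_2])$. See Tsybakov (2009, Chapter 2).

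### A.1 Preliminary lemmas

Lemmas 1–4 concern a fixed $z\in\mathcal Z$ under Assumption 1, with $n\ge4k$ and $t>0$. Lemmas 5 and 6 serve the lower bounds.

**Lemma 1 (Null behavior).**

*(a) We have $b_k\le3Es$. Each of the events $\pm(S_0(z)-b_k)>9\sqrt{Est}+2t$ has probability at most $\mathrm e^{-t}$.*

*(b) We have $\mathbb P(U<N/2)\le\mathrm e^{-N/30}$. If $z$ is invariant and $t\le N/30$, then $T(z)\le12\sqrt{Est}+2t$ with probability at least $1-3\mathrm e^{-t}$.*

*Proof.* (a) By (5) and (F2),
$$b_k\le-\frac N2\log\Big(1-\frac{k+1}n\Big)\le E(k+1)\le3Es.$$
Let $|\lambda|\le1/2$ and $m=n(1-\lambda)$. The ratios $U_e/U$, together with their remainder, have a Dirichlet law. Hence
$$\mathbb E\,\mathrm e^{\lambda S_0}=E^{-\lambda N/2}\left[\frac{\Gamma(\frac{m-k}2)}{\Gamma(\frac{n-k}2)}\right]^E\frac{\Gamma(\frac{N-k}2)}{\Gamma(\frac{Em-k}2)} .$$
We have $m\ge n/2$ and $m-k\ge n/4$. By (F2), the second derivative of the logarithm of this expression is
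$$\frac{En^2}4\psi'\Big(\frac{m-k}2\Big)-\frac{N^2}4\psi'\Big(\frac{Em-k}2\Big)\le\frac{En^2}2\Big[\frac k{m(m-k)}+\frac2{(m-k)^2}\Big]\le20Ek\le40Es.$$
So $\mathbb E\,\mathrm e^{\lambda(S_0-b_k)}\le\mathrm e^{20Es\lambda^2}$. Chernoff's bound with $|\lambda|=\min\{1/2,\sqrt{t/(20Es)}\}$ gives both tails.

(b) We have $U\sim\chi^2_{N-k}$ with $N-k\ge7N/8$, so the first claim follows from (F1).

Now let $z$ be invariant. Given $X$, the residual $r$ is an orthogonal projection of $\varepsilon$. Each $r_e$ is thus centered Gaussian with covariance at most $I_n$, and $\mathbb E\exp(\|r_e\|^2/4)\le2^{n/2}$. By a union bound, with probability at least $1-\mathrm e^{-t}$,
$$\max_e\|r_e\|^2\le2n+4\log E+4t .$$
If also $\mathrm{RSS}=U\ge N/2$, then $Q(z)\le4n+8\log E+8t$ and $\mathrm{pen}(z)\le3\sqrt{Est}$. Combine this with (a) and $G(z)=0$. ∎

**Lemma 2 (Moment bounds).**

*(a) Let $\lambda\in(0,1)$ and $\beta\in\mathbb R^k$. Then $\mathbb E\,\mathrm e^{-\lambda W(\beta)/2}\le\prod_eF_e^{-n/2}$, where*
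$$F_e:=\sigma_e^{-2\lambda}\big\{1-\lambda+\lambda\sigma_e^2+\lambda(1-\lambda)d_e(\beta)\big\}\ \ge\ 1+\lambda(1-\lambda)\max(1,\sigma_e^2)^{-\lambda}a_e(\beta).$$

*(b) $\mathbb EJ\le1$.*

*Proof.* (a) One observation from environment $e$ contributes $(\sigma_e\varepsilon+w)^2-\varepsilon^2$ to $W(\beta)$. Here $w=(\beta_e-\beta)^\top\tilde x$ is Gaussian, independent of $\varepsilon$, and has second moment $d_e(\beta)$. Put $D=1-\lambda+\lambda\sigma_e^2$. Integrating over $\varepsilon$ and then using (F3), the exponential moment of this contribution is
$$D^{-1/2}\,\mathbb E\exp\Big(-\frac{\lambda(1-\lambda)w^2}{2D}\Big)\le\{D+\lambda(1-\lambda)d_e(\beta)\}^{-1/2}.$$
Multiplying over observations and using $\prod_e\sigma_e^2=1$ gives the moment bound.

For the bound on $F_e$, let $f(u)=u^{-\lambda}(1-\lambda+\lambda u)$. Then $f(1)=1$ and $f'(u)=\lambda(1-\lambda)u^{-\lambda}(1-1/u)$. Integrating from $1$ to $u$, separately for $u<1$ and $u>1$, gives
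$$f(u)\ge1+\lambda(1-\lambda)\max(1,u)^{-\lambda}(u-1-\log u).$$
Take $u=\sigma_e^2$ and add the term involving $d_e(\beta)$.

(b) Index the rows of $X$ by $1,\dots,N$. For $(i_1,\dots,i_k)\in\{1,\dots,N\}^k$, let $D_{i_1\dots i_k}\ge0$ be the expected squared determinant of a matrix whose rows are independent and distributed as rows $i_1,\dots,i_k$ of $X$. Expanding the determinants shows that the sum of $D_{i_1\dots i_k}/k!$ over all tuples is $\det\mathbb E(X^\top X)=\det(nM)$. By the Cauchy–Binet formula, the sum over tuples of distinct indices is $\mathbb E\det(X^\top X)$. ∎

**Lemma 3 (Pooled residual).** *Let $\lambda\in(0,1)$ and $\theta=(1-\lambda)(2+2H)^{-\lambda}$. With probability at least $1-2\mathrm e^{-t}$,*
$$\lambda W\ge(n-k)\log(1+\lambda\theta H)-k\log(2/\theta)-3t .$$

*Proof.* We have $u-1-\log u\ge u/2-1$ and $a_e(\bar\beta)\le H$. So $\sigma_e^2\le2+2H$, and Lemma 2 gives $F_e\ge1+\lambda\theta a_e(\beta)$. The $a_e(\beta)$ are nonnegative, so by (6),
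$$\mathbb E\,\mathrm e^{-\lambda W(\beta)/2}\le\big(1+\lambda\theta H+\lambda\theta\|\beta-\bar\beta\|_M^2\big)^{-n/2}.$$
Integrate both sides against $\det(M)^{1/2}d\beta$. The left side is a Gaussian integral and the right side a multivariate $t$ integral. We obtain
$$\Big(\frac{2\pi}{\lambda n}\Big)^{k/2}\mathbb E\big[\mathrm e^{-\lambda W/2}J^{-1/2}\big]\le\Big(\frac\pi{\lambda\theta}\Big)^{k/2}\frac{\Gamma(\frac{n-k}2)}{\Gamma(\frac n2)}(1+\lambda\theta H)^{-(n-k)/2}.$$
By (F2), $\Gamma(\frac n2)/\Gamma(\frac{n-k}2)\ge(\frac{n-k-1}2)^{k/2}\ge(n/4)^{k/2}$. Therefore
$$\mathbb E\big[\mathrm e^{-\lambda W/2}J^{-1/2}\big]\le(2/\theta)^{k/2}(1+\lambda\theta H)^{-(n-k)/2}.$$
Apply Markov's inequality twice. Outside an event of probability $2\mathrm e^{-t}$, the variable in brackets is at most $\mathrm e^t$ times this bound, and $J\le\mathrm e^t$. Taking logarithms gives the claim. ∎

The next lemma shows that a large violation is visible either in the total residual or in the residual of one environment.

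**Lemma 4 (Large violations).** *There is an absolute constant $H_0$ such that the following holds. If $H\ge H_0$, $n\ge20k$ and $t\le(n/30)\log H$, then the event*
$$\mathcal B=\big\{W\le nH/16,\ \ \max_e\|r_e\|^2\le n\sqrt H\big\}$$
*has probability at most $3\mathrm e^{-t}$.*

*Proof.* **Step 1: a fixed coefficient vector.** Fix $\beta$ and write $A=A(\beta)\ge H$. Define
$$\mathcal B_\beta=\big\{W(\beta)\le nH/8,\ \ \max_e\|Y_e-X_e\beta\|^2\le4n\sqrt H\big\}.$$
We claim that $\mathbb P(\mathcal B_\beta)\le A^{-n/10}$ when $H_0$ is large.

Suppose first that $\sigma_e^2+d_e(\beta)\ge A^{3/4}$ for some $e$. The entries of $Y_e-X_e\beta$ are independent Gaussians with second moment $\sigma_e^2+d_e(\beta)$. Chernoff's bound and (F3) with $u=A^{-1/2}$ give
$$\mathbb P(\mathcal B_\beta)\le\mathrm e^{2n}(1+A^{1/4})^{-n/2}\le A^{-n/10}.$$

Otherwise put $\lambda=A^{-3/4}$, so that $\lambda(\sigma_e^2+d_e(\beta))<1$ for every $e$. We check that $\log F_e\ge\lambda a_e/4$, where $a_e=a_e(\beta)$.

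- If $\lambda a_e\le4$, use $(1-\lambda)\max(1,\sigma_e^2)^{-\lambda}\ge(1-\lambda)\lambda^\lambda\ge1/2$, which holds for large $H_0$. Lemma 2 gives $\log F_e\ge\log(1+\lambda a_e/2)\ge\lambda a_e/4$.
- If $\lambda a_e>4$, then $\log F_e\ge-\lambda\log\sigma_e^2+\log(1-\lambda)\ge\lambda a_e-2\ge\lambda a_e/4$.

Chernoff's bound and Lemma 2 now give
$$\mathbb P(\mathcal B_\beta)\le\exp(\lambda nA/16-\lambda nA/8)=\exp(-nA^{1/4}/16)\le A^{-n/10}.$$

**Step 2: integration.** On $\mathcal B$, the event $\mathcal B_\beta$ holds for every $\beta$ with $\|X(\beta-\hat\beta)\|^2\le n$, provided $H\ge16$. Use the measure $\det(M)^{1/2}d\beta$, divided by the volume of the unit ball in $\mathbb R^k$. The ellipsoid just described has measure $J^{-1/2}$. By Fubini's theorem and Step 1,
$$\mathbb E[\mathbf 1_{\mathcal B}J^{-1/2}]\le\int_0^\infty\frac{ku^{k-1}\,du}{(H+u^2)^{n/10}}\le H^{-n/20}\int_0^\infty\frac{ku^{k-1}\,du}{(1+u^2)^{k}}\le2H^{-n/20}.$$
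Hence $\mathbb P(\mathcal B)\le\mathbb P(J>\mathrm e^t)+2\mathrm e^{t/2}H^{-n/20}\le3\mathrm e^{-t}$. ∎

**The anchor construction.** Let $v\in\mathbb R^p$ be a centered Gaussian vector, possibly singular, and let $V$ be a linear combination of its coordinates. Let
$$\mathcal C=\{z\in\mathcal Z:V\in\mathrm{span}(v_j:j\in z)\}.$$
Assume that $(v_j)_{j\in z}$ is linearly independent for each $z\in\mathcal C$. Let $\gamma_z\in\mathbb R^p$ be the unique vector supported on $z$ with $\gamma_z^\top v=V$.

Fix $z^*\in\mathcal C$ and an integer $m\ge1$. In every environment put $y=\gamma_{z^*}^\top x+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$. From now on, $w$ denotes a standard normal vector in $\mathbb R^p$, independent of $v$ and $\varepsilon$.

- Environment 1 is the *anchor*. It has $x=mv+w/m$, with $v$ independent of $\varepsilon$.
- Every other environment is either *faint*, with $x=\xi/m$, or *visible*, with $x=\xi$. Here $(\xi,\varepsilon)$ is a nondegenerate Gaussian vector whose law may depend on $e$ but not on $m$. We require that $\xi^{z^*}$ is independent of $\varepsilon$, and that $\xi$ is centered in visible environments.

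These environments satisfy Assumption 1, and $z^*$ is invariant. The *limit experiment* observes $n$ copies of $(\xi,\varepsilon)$ from each faint environment, $n$ copies of $(x,y)$ from each visible one, and nothing from the anchor.

**Lemma 5 (Reduction to the limit experiment).** *As $m\to\infty$, the following hold.*

*(a) If $z\in\mathcal Z\setminus\mathcal C$, then $\bar\mu(z)\to\infty$.*

*(b) If $z\in\mathcal C$, then*
$$\bar\mu(z)\to\mu_\infty(z):=\frac12\log\Big(\frac1E\sum_e\rho_e\Big)-\frac1{2E}\sum_e\log\tau_e .$$
*The pair $(\rho_e,\tau_e)$ equals $(1,1)$ for the anchor, $(1,\mathrm{Var}(\varepsilon\mid\xi^z))$ for a faint environment, and $(\mathrm{Var}(y-\gamma_z^\top x),\mathrm{Var}(y\mid x^z))$ for a visible one.*

*(c) Fix $(v,V)$ and the type of each environment. Draw $z^*$ and the laws of $(\xi,\varepsilon)$ from a prior under which, almost surely, $\mu_\infty(z)\ge2\mu$ for all $z\in\mathcal C\setminus\{z^*\}$. Then $\mathfrak R_n(\mu)$ is at least the Bayes error for $z^*$ in the limit experiment.*

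*Proof.* For a slope vector $\gamma$ supported on $z$, the anchor satisfies
$$\mathrm{Var}(y-\gamma^\top x)=1+m^2\,\mathrm{Var}(V-\gamma^\top v)+\|\gamma_{z^*}-\gamma\|^2/m^2.\tag{8}$$

(a) If $z\notin\mathcal C$, then (8) gives $\sigma_1^2\to\infty$. The other $\sigma_e^2$ are bounded above. By (3) and $E\ge2$,
$$\bar\mu(z)\ge\tfrac12\log(\sigma_1^2/E)-\tfrac1{2E}\textstyle\sum_e\log\sigma_e^2\to\infty.$$

(b) The pooled squared error of slope $\gamma_z$ and intercept zero tends to $E^{-1}\sum_e\rho_e$. So the optimal pooled error is bounded. By (8) and linear independence, the optimal slope tends to $\gamma_z$. Bounding second moments below by variances then shows that the optimal pooled error also tends to $E^{-1}\sum_e\rho_e$. Finally $\sigma_e^2\to\tau_e$, by (8) for the anchor and by continuity for the other environments. Apply (3).

(c) Drawing $\hat z$ from $q(\cdot\mid\mathcal D)$ turns the expected total variation error into $\mathbb P(\hat z\ne z^*)$. By (a) and (b), the prior probability that the environments lie in $\mathcal G(\mu)$ tends to one.

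Fix a reference $z_0\in\mathcal C$. In the anchor, $(\gamma_{z^*}-\gamma_{z_0})^\top x=(\gamma_{z^*}-\gamma_{z_0})^\top w/m$. The KL divergence between the anchor samples under $z^*$ and under $z_0$ is therefore $n\|\gamma_{z^*}-\gamma_{z_0}\|^2/(2m^2)$, which tends to zero. An observation from a faint environment is equivalent to $(\xi,\varepsilon+\gamma_{z^*}^\top\xi/m)$, whose law tends to that of $(\xi,\varepsilon)$ in total variation.

So, for each parameter value, the rescaled data are within vanishing total variation distance of the limit experiment together with an independent sample that carries no information. Dominated convergence over the prior completes the proof. ∎

For the last lemma let $p\ge2s$ and $q=\lfloor p/s\rfloor\ge2$. Divide the first $sq$ features into $s$ blocks of size $q$. A *transversal* is a selector consisting of one feature from each block.

**Lemma 6 (A code defined by one equation).** *There are integers $h_1,\dots,h_{sq}$ and $h_*$ such that the set $\mathcal C$ of transversals with $\sum_{j\in z}h_j=h_*$ satisfies*
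$$\log|\mathcal C|\ge\ell/10,\qquad |z\setminus z'|\ge s/20\quad\text{for distinct }z,z'\in\mathcal C.$$
*This $\mathcal C$ arises from an anchor in which $\gamma_z$ is the indicator vector of $z$.*

*Proof.* We find a code with $|\mathcal C|\ge q^{s/3}$. This suffices, because $\log(\mathrm ep/s)\le\log(1.5\mathrm eq)\le3.1\log q$. If $s<20$, take all the integers to be zero.

Let $s\ge20$ and $P=(20\mathrm eq^2)^{s/20}$. The difference between the sums of two transversals is determined by the blocks in which they differ and their choices in those blocks. For pairs that differ in at most $s/20$ blocks, the number of such patterns is at most
$$\sum_{i\le s/20}\binom siq^{2i}\le P.$$
Draw the $h_j$ independently and uniformly from $\{0,\dots,\lfloor P\rfloor\}$. Each pattern gives difference zero with probability less than $1/P$. So for some choice of the $h_j$, none does.

The sums take at most $2sP$ values, and $2sP\le(800\mathrm eq^2)^{s/20}\le q^{2s/3}$. Some value $h_*$ is therefore shared by at least $q^{s/3}$ transversals.

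For the anchor, take independent standard normals $u_0,\dots,u_s$. Put $v_j=u_i+h_ju_0$ for $j$ in block $i$, $v_j=0$ for $j>sq$, and $V=u_1+\dots+u_s+h_*u_0$. A selector whose span contains $V$ must meet every block. If its size is at most $s$, it is a transversal and all its coefficients equal one. Comparing coefficients of $u_0$ gives $\sum_{j\in z}h_j=h_*$. The variables $v_j$ in a transversal are linearly independent. ∎

### A.2 Proof of Theorem 1

Let $\alpha=(1-\kappa)/6$ and $t=L+\log4\le2L$. Note that $k\le2s\le2L$. We take $C_\kappa$ large enough for each step below.

**Step 1: the signal.** Fix $z\in\mathcal Z_\mu$ and apply Lemma 3 with $\lambda=\alpha/(1+H)$. Since $\log(2+2H)\le1+H$, we have $\theta\ge(1-\alpha)\mathrm e^{-\alpha}\ge1-2\alpha\ge1/2$. Since $\lambda\theta H\le\alpha$, we have $\log(1+\lambda\theta H)\ge(1-3\alpha)\lambda H$. So with probability at least $1-2\mathrm e^{-t}$,
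$$W\ge(1-3\alpha)(n-k)H-\frac{9L(1+H)}\alpha\ge(1-4\alpha)nH.$$
The last inequality uses $n\ge C_\kappa L$ and $nH\ge2N\mu\ge C_\kappa L$, which hold in both (a) and (b).

By (F1), $\|\varepsilon\|^2\le(1+\alpha)N$ with probability at least $1-\mathrm e^{-t}$. Then (6), (7) and concavity of the logarithm give
$$G(z)\ge\frac N2\log\big\{1+(1-5\alpha)(\mathrm e^{2\bar\mu(z)}-1)\big\}\ge(1-5\alpha)N\mu.\tag{9}$$

**Step 2: comparison with $z^*$.** For (a), Proposition 2 gives $\hat S(z)\ge G(z)$. By Lemma 1(a), with probability at least $1-\mathrm e^{-t}$,
$$\hat S(z^*)\le3Es+9\sqrt{Est}+2t\le\alpha N\mu.$$
Together with (9), this gives $\hat S(z)-\hat S(z^*)\ge\kappa N\mu$.

For (b), Lemma 1(a) gives $T(z)\ge G(z)-9\sqrt{Est}-2t$ with probability at least $1-\mathrm e^{-t}$. Lemma 1(b) gives $T(z^*)\le12\sqrt{Est}+2t$ with probability at least $1-3\mathrm e^{-t}$. Both bounds also hold without the penalty. Since $21\sqrt{Est}+4t\le\alpha N\mu$, we get $T(z)-T(z^*)\ge\kappa N\mu$.

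**Step 3: summation.** In either case, the comparison holds for all $z\in\mathcal Z_\mu$ outside an event of probability $4|\mathcal Z|\mathrm e^{-t}\le\delta$. The posterior mass of $\mathcal Z_\mu$ is then at most
$$\sum_{z\in\mathcal Z_\mu}\frac{p(z)}{p(z^*)}\,\mathrm e^{-\kappa N\mu}\le R\,\mathrm e^{-\kappa N\mu}.\qquad∎$$

### A.3 Proof of Theorem 2

Put $\Xi=\sqrt{Es\Lambda}+\Lambda$. By (2), both $\sqrt{Es\Lambda}$ and $\Lambda$ are at most $N\mu$. So $\Xi\le2N\mu$ and $\Lambda\le N$. We choose absolute constants in this order: $H_0$ large, and at least as large as in Lemma 4; then $c_0\le1/30$ small; then the constant $C$ of the theorem large.

**Case 1: $E\mu\le H_0$.** Apply Theorem 1(b) with $\kappa=1/2$ and $\delta=\mathrm e^{\ell-c_0\Lambda}$. Then $L=c_0\Lambda$ and $\delta\le\mathrm e^{-c_0\Lambda/2}\le1/4$. The hypotheses hold for small $c_0$, because $n\ge\Lambda/\log(1+H_0)$ and $N\mu\ge\Xi/2$. Hence
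$$\mathbb E\,\tilde p(\mathcal Z_\mu\mid\mathcal D)\le\mathrm e^{-c_0\Lambda/2}+R\,\mathrm e^{-\Lambda/2}.$$

**Case 2: $E\mu>H_0$.** Let $t=c_0\Lambda$ and fix $z\in\mathcal Z_\mu$. We have $H\ge2E\mu\ge1+E\mu$, so $\Lambda\le n\log H$. Thus $t\le(n/30)\log H$ and $t\le N/30$.

Apply Lemma 3 with $\lambda=1/2$, for which $\theta\ge1/(4\sqrt H)$. It gives
$$\frac W2\ge\frac{3n}4\log\frac{\sqrt H}8-\frac n4\log(8\sqrt H)-3t\ge\frac n{10}\log H.$$
Combine this with (F1), Lemma 4 and Lemma 1(a). With probability at least $1-7\mathrm e^{-t}$, the event $\mathcal B$ fails and
$$W\ge\Lambda/5,\qquad\|\varepsilon\|^2\le2N,\qquad S_0(z)-b_k\ge-9\sqrt{Est}-2t .$$
On this event, (7) gives $G(z)\ge\min(W,N)/8$. We claim that
$$G(z)+\mathrm{pen}(z)\ge\Xi/256.\tag{10}$$

If $W>N\mu/16$, then $G(z)\ge N\mu/128\ge\Xi/256$.

Suppose instead that $W\le N\mu/16$. Then $W\le nH/16$, and since $\mathcal B$ fails, $\max_e\|r_e\|^2>n\sqrt H$. Also $\mathrm{RSS}=\|\varepsilon\|^2+W\le3N$. Hence $Q(z)\ge n\sqrt H/3$. Since $\Lambda\ge1$, we have $E\le(N\mu)^2\le(nH)^2$, and so
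$$4n+8\log E\le n(20+16\log H)\le n\sqrt H/6 .$$
Therefore $\mathrm{pen}(z)^2\ge Esn\sqrt H/6\ge Esn\log H\ge Es\Lambda$. We also have $G(z)\ge\Lambda/40$. This proves (10).

By (10) and Lemma 1(b), outside an event of probability $7|\mathcal Z|\mathrm e^{-t}\le\mathrm e^{-t/2}$, every $z\in\mathcal Z_\mu$ satisfies
$$T(z)-T(z^*)\ge\Xi/256-21\sqrt{Est}-4t\ge\Xi/512 .$$
Summing over $z$ as in Section A.2 gives $\mathbb E\,\tilde p(\mathcal Z_\mu\mid\mathcal D)\le\mathrm e^{-c_0\Lambda/2}+R\,\mathrm e^{-\Lambda/512}$. ∎

### A.4 Proof of Theorem 3

Put $\eta=\mathrm e^{8\mu}-1$. Then $\frac14\log(1+\eta)=2\mu$, and $\eta\le C\mu$ because $\mu\le1$. We apply Lemma 5 to three constructions.

**Step 1: at most $s$ observations per environment.** Let $u_1,\dots,u_s$ be independent standard normals. Take $v_j=u_{\min(j,s)}$ and $V=u_1+\dots+u_s$. Then $\mathcal C$ consists of the sets $\{1,\dots,s-1,j\}$ with $j\ge s$. Draw $z^*$ uniformly from $\mathcal C$. Let every environment $e\ge2$ be faint, with $\xi_j=w_j$ for $j<s$ and
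$$\xi_j=g_{ej}^\top(1,w_1,\dots,w_{s-1})+w_j+\sqrt\eta\,\varepsilon\,\mathbf 1\{j\notin z^*\},\qquad j\ge s.$$
The parameters $g_{ej}$ are drawn independently from $\mathcal N(0,B^2I_s)$. For $z\in\mathcal C\setminus\{z^*\}$ we have $\mathrm{Var}(\varepsilon\mid\xi^z)=1/(1+\eta)$, so
$$\mu_\infty(z)=\frac{E-1}{2E}\log(1+\eta)\ge2\mu.$$

In the limit experiment, condition on the noise vectors $\varepsilon_e\in\mathbb R^n$ and on the $n\times s$ matrices $Z_e$ with rows $(1,w_1,\dots,w_{s-1})$. The remaining data columns are independent, and column $j$ of environment $e$ has law
$$\mathcal N\big(\sqrt\eta\,\varepsilon_e\mathbf 1\{j\notin z^*\},\ I_n+B^2Z_eZ_e^\top\big).$$
If $n\le s$, then $Z_eZ_e^\top$ is almost surely invertible. As $B\to\infty$, the conditional total variation distance between any two hypotheses tends to zero almost surely. By dominated convergence, the Bayes error tends to $1-1/|\mathcal C|\ge1/2$. So $\mathfrak R_n(\mu)\ge1/2$ when $n\le s$.

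**Step 2: a violation spread over all environments.** Use the code and anchor of Lemma 6. Let every environment $e\ge2$ be faint, with
$$\xi_j=w_j+\vartheta\,\omega_{ej}\,\varepsilon\,\mathbf 1\{j\notin z^*\},\qquad\vartheta^2=20\eta/s.$$
The parameters $\omega_{ej}$ are independent uniform signs. For $z\in\mathcal C\setminus\{z^*\}$,
$$\mu_\infty(z)=\frac{E-1}{2E}\log\big(1+\vartheta^2|z\setminus z^*|\big)\ge2\mu .$$

Let $P_z$ be the law of the limit experiment when $z^*=z$, averaged over the signs. Given the noise vectors, the data columns are independent. Only the component of each column along $\varepsilon_e$ depends on the hypothesis. With $a=\vartheta\|\varepsilon_e\|$, that component has law $\nu_0=\mathcal N(0,1)$ if $j\in z$, and $\nu_a=\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$ otherwise.

The density of $\nu_a$ with respect to $\nu_0$ is $\mathrm e^{-a^2/2}\cosh(ax)$. The inequality $\log\cosh u\ge u^2/2-u^4/12$ gives $\mathrm{KL}[\nu_0\|\nu_a]\le a^4/4$. Jensen's inequality gives $\mathrm{KL}[\nu_a\|\nu_0]\le\log\cosh(a^2)\le a^4/2$. By convexity, both divergences are also at most $a^2/2$.

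Two hypotheses differ in at most $2s$ columns per environment, and $\mathbb E\|\varepsilon_e\|^4\le3n^2$. Hence, for all $z,z'\in\mathcal C$,
$$\mathrm{KL}[P_z\|P_{z'}]\le sE\min\{n\vartheta^2,\ 3n^2\vartheta^4\}.\tag{11}$$
This is at most $Cn^2E\mu^2/s$. By convexity and (F4), the same bound holds for the mutual information under the uniform prior on $\mathcal C$, and for $-\log\rho^2$ for any pair of hypotheses.

**Step 3: a violation confined to one environment.** Use the same code and anchor. Let environment 2 be visible, with $\xi=aw$ and $a^2=10E\eta/s$. Let any further environments be faint, with $\xi=w$. For $z\in\mathcal C\setminus\{z^*\}$, put $d=|z\setminus z^*|\ge s/20$. Then
$$\mu_\infty(z)=\frac12\log\Big(1+\frac{2a^2d}E\Big)-\frac1{2E}\log(1+a^2d)\ge\frac14\log\Big(1+\frac{2a^2d}E\Big)\ge2\mu.$$
The first inequality uses $\frac2E\log(1+u)\le\log(1+2u/E)$, which holds because $E\ge2$.

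In the limit experiment only environment 2 is informative. Its design is independent of $z^*$, its outcome has variance $1+a^2s$, and its noise has variance one. So the mutual information is at most $\frac n2\log(1+a^2s)$. The affinity between two hypotheses is
$$\rho=\Big[\mathbb E\exp\big(-\{(\gamma_z-\gamma_{z'})^\top x\}^2/8\big)\Big]^n=\big(1+a^2|z\setminus z'|/2\big)^{-n/2}\ge(1+a^2s)^{-n/2}.$$
Both the mutual information and $-\log\rho^2$ are thus at most $n\log(1+10E\eta)\le Cn\log(1+E\mu)$.

**Step 4: conclusion.** Use Step 2 or Step 3 according to which term attains the minimum in (2). Then the mutual information and $-\log\rho^2$ are at most $C\Lambda$.

Take the uniform prior on two codewords. Lemma 5(c) and (F4) give $\mathfrak R_n(\mu)\ge\frac14\mathrm e^{-C\Lambda}$. Now take the uniform prior on $\mathcal C$. Since $\log|\mathcal C|\ge\ell/10$, they give $\mathfrak R_n(\mu)\ge1/4$ whenever $C\Lambda<\ell/60$. ∎

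### A.5 Proof of Proposition 3

**Step 1: the environments.** Let $v_j$, $j\ne s+1$, be independent standard normals, and let $v_{s+1}=V=v_1+\dots+v_s$. Then $\mathcal C$ consists of $z^*=\{1,\dots,s\}$ and all members of $\mathcal Z$ that contain $s+1$. The only linear dependence among the $v_j$ involves $s+1$ coordinates, so the anchor construction applies.

Let every environment $e\ge2$ be faint, with $\xi_j=w_j+\sqrt\eta\,\varepsilon\mathbf 1\{j=s+1\}$ and $\eta=\mathrm e^{8\mu}-1$. Every $z\in\mathcal C\setminus\{z^*\}$ has $\mu_\infty(z)=4\mu(E-1)/E\in[2\mu,4\mu)$. By Lemma 5, for large $m$ the environments lie in $\mathcal G(\mu)$ and $z_0=\{s+1\}$ has $\bar\mu(z_0)\le4\mu$. For $z_0$ we then have $H\le E\eta\le\mathrm e^8E\mu$.

**Step 2: the bias.** Treat $k\in[2,s+1]$ as a real variable in (5). We have $\psi'(x)\le1/(x-1)$ by (F2), and $N-k-2\ge E(n-k)$. Hence
$$\frac{db_k}{dk}\ge\frac N2\Big(\frac1{n-k}-\frac1{N-k-2}\Big)\ge\frac{E-1}2 .$$
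So $b_{s+1}-b_2\ge(E-1)(s-1)/2\ge Es/8$.

**Step 3: the signal at $z_0$.** On the event $U\ge N/2$,
$$G(z_0)\le(\mathrm{RSS}-U)_+\le W(\bar\beta)_++\|\varepsilon\|^2-U.$$
We have $\mathbb EW(\bar\beta)=nH$ and $\mathbb E(\|\varepsilon\|^2-U)=2$. Lemma 2 gives $\mathbb E\,\mathrm e^{-W(\bar\beta)/4}\le1$, so the negative part of $W(\bar\beta)$ has mean at most $4$. The right side of the display thus has mean at most $nH+6$.

Apply Markov's inequality to it, Lemma 1(a) with $t=5$ to both selectors, and Lemma 1(b) to $U$. With probability at least $0.95-2\mathrm e^{-5}-\mathrm e^{-N/30}\ge0.9$,
$$\hat S(z^*)-\hat S(z_0)\ge\frac{Es}8-18\sqrt{5Es}-20-20(nH+6)\ge\frac{Es}{16},$$
provided $Es$ is large enough and $n\mu/s$ is small enough. Under the uniform prior, $\hat p(z^*\mid\mathcal D)\le\exp\{\hat S(z_0)-\hat S(z^*)\}$. ∎

### A.6 Proof of Proposition 4

**Step 1: the environments.** Take $h_j$, $h_*$ and $\mathcal C$ from Lemma 6, and let $z^*\in\mathcal C$. Choose reals $f_1,\dots,f_s$ such that $1,f_1,\dots,f_s$ are linearly independent over $\mathbb Q$. Put $g_j=h_j+f_i$ for $j$ in block $i$, and $g_j=0$ for $j>sq$. Put $g_*=h_*+\sum_if_i$. Fix a rational $a\in(0,1/(8\sqrt p)]$, and let $\eta=\mathrm e^{8\mu}-1$ and $\vartheta^2=480\eta/s$.

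Each environment starts from $y\sim\mathcal N(0,1)$ and $x=\alpha_ey+w$, with $w$ standard normal and independent of $y$.

- In the first $\lfloor E/2\rfloor$ environments, $\alpha_{ej}=a$. We then translate $(x,y)$ by a fixed positive multiple of $(g,\ ag_*/(1+sa^2))$ that has norm at most one.
- In the others, $\alpha_{ej}=a+\vartheta\omega_{ej}\mathbf 1\{j\notin z^*\}$ with independent uniform signs $\omega_{ej}$, and there is no translation.

For small $\mu$ we have $\|\alpha_e\|\le1/4$, so all covariance eigenvalues lie in $[(3/4)^2,(5/4)^2]\subset[1/2,2]$. The regression of $y$ on $x^z$ has slope $\alpha_e^z/(1+\|\alpha_e^z\|^2)$ and residual variance $1/(1+\|\alpha_e^z\|^2)$.

**Step 2: selectors outside the code.** At $\vartheta=0$, a selector $z\in\mathcal Z$ is invariant exactly when its intercept vanishes in the translated environments. This means
$$\sum_{j\in z}g_j=\frac{1+|z|a^2}{1+sa^2}\,g_* .$$
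The fraction is rational and lies in $(0,1]$. Comparing coefficients of $f_i$ shows that it equals the number of features of $z$ in block $i$. So it equals one, and the equation holds exactly when $z\in\mathcal C$.

There are finitely many selectors and sign patterns. By continuity in $\vartheta$, every $z\in\mathcal Z\setminus\mathcal C$ therefore has $\bar\mu(z)\ge\mu$ once $\mu\le\mu_1(p,s,E)$. The law of $(x^{z^*},y)$ does not involve $\vartheta$, so $z^*$ remains invariant.

**Step 3: other codewords.** Let $z\in\mathcal C\setminus\{z^*\}$. On the ball of radius $1/4$, the map $\alpha\mapsto\alpha/(1+\|\alpha\|^2)$ has a symmetric Jacobian that is at least $I/2$. So the slopes in two environments $e,e'$ of different kinds are at squared distance at least $\vartheta^2s/80$. Since $\mathrm{Cov}(x^z)\succeq I$, every $\beta$ satisfies $d_e(\beta)+d_{e'}(\beta)\ge\vartheta^2s/160$, on the present scale of $y$.

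There are at least $E/3$ disjoint pairs of this form, and all $\sigma_e^2\le1$. By (3) and the arithmetic–geometric mean inequality,
$$\mathrm e^{2\bar\mu(z)}\ge1+\vartheta^2s/480=1+\eta.$$
So the environments lie in $\mathcal G(\mu)$.

**Step 4: information.** The translated environments do not depend on $z^*$. In the others, subtracting $ay$ from each feature gives the experiment of Step 2 in Section A.4, so (11) applies. Take $\mu_1\le1/E$. Then (11) is at most
$$C\min\{nE\mu,\ n^2E\mu^2/s\}\le C'\Lambda,$$
and (F4) gives both bounds involving $\Lambda$. Finally, if $n\le s$, then $\Lambda\le sE\mu\le c\ell$ after decreasing $\mu_1$, so that case is covered too. ∎
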